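# Covariance-Adaptive Thompson Sampling for Sleeping Semi-Bandits: Near-Optimal Finite-Time Regret with One Oracle Call per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic semi-bandits with $N$ base arms, super arms of size at most $m$, and adversarial availability. Arbitrarily dependent arms can force regret of order $mN\ln T/\Delta$, where $\Delta$ is the smallest gap, while independent arms allow almost a factor $m$ less. Known algorithms that obtain this saving either maximize a nonlinear index, or need prior knowledge of the dependence and pay very large additive terms.

We remove both restrictions. Our algorithm, CTS-R, attaches one Gaussian seed to each past round, so that its perturbations inherit the correlation of the data. It has no tuning parameter and calls a linear optimization oracle once per round. Its $\ln T$ term adapts to the unknown covariance, and its worst-case regret is $O(\sqrt{mNT\ln(N\ln T)}+N\ln^2T)$. If the arms form unknown independent clusters of size at most $k$, its regret is
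$$O\Big(\frac N\Delta\Big(k\ln\frac{em}{k}\,\ln T+m\ln N\Big)\Big).$$
A lower bound for all algorithms matches the first term up to a constant and the second up to the factor $\ln N$. The main tool is a martingale inequality that holds at all times and in all directions, without a covering argument over directions.

## I. Introduction

In a *sleeping semi-bandit*, an agent is shown a family of feasible subsets of $N$ base arms in each round. It plays one subset, observes the rewards of the arms in it, and earns their sum. Routing is the standard example. Links fail and recover, and the delays of different links may be nearly independent or may move together because of shared interference.

Combinatorial Thompson sampling (CTS) suits this problem because each round needs only one linear optimization. Huang, Hu and Pan [1] recently proved worst-case bounds for two Gaussian versions. CTS-G draws an independent seed for each arm, inflates the variance by a factor of order $m\ln t$, and has regret $\tilde O(m\sqrt{NT})$. CL-SG shares one seed among all arms and has regret $O(\sqrt{mNT}\ln T)$. They ask for the best trade-off between randomness and exploration.

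The right amount of sharing depends on the rewards. Suppose each of $m$ arms has been observed $n$ times. The error in their estimated sum is of order $\sqrt{m/n}$ if they are independent, and of order $m/\sqrt n$ if they move together. Independent seeds fit the first case and a shared seed fits the second. The agent usually does not know which case it faces.

**Limitations of existing algorithms.**

1. **Learning the dependence has required nonlinear optimization.** Covariance-adaptive algorithms [2], [3] maximize a linear term plus the square root of a variance term. Such problems are NP-hard in general, even when linear optimization is easy [4].
2. **Efficient samplers have very large additive terms.** Even for independent arms, the bound for CTS with Beta priors has an unavoidable term exponential in $m$ [5]–[7]. The boosted Gaussian sampler of [8] replaces it by a polynomial, of degree about 30 in $m$ and 10 in $N$ according to [1].
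3. **These refined guarantees assume a fixed feasible set.**

**Our contributions.**

- **An efficient covariance-adaptive algorithm.** CTS-R uses one linear optimization per round and tolerates an adaptive adversary. Its covariance-dependent term improves on that of the nonlinear-index algorithm of [2] by a factor $\ln m$. Its worst-case bound replaces the factor $\ln T$ of CL-SG by $\sqrt{\ln(N\ln T)}$ in the leading term (Theorem 1). To our knowledge, no earlier algorithm adapts to unknown correlations using only a linear oracle.
- **Nearly matching finite-time bounds.** For independent arms the regret is $O\big(N(\ln(em)\ln T+m\ln N)/\Delta\big)$, so the high-degree polynomial becomes $mN\ln N/\Delta$. Under sleeping, both the factor $\ln(em)$ and an additive $mN/\Delta$ are necessary. The analogous statements hold for every cluster size (Theorem 2).
- **A concentration inequality.** Lemma 1 bounds a vector martingale in all directions by a small coordinatewise term plus a variance term. One random variable with an exponential tail controls the variance term for the whole run.

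## II. The Sleeping Semi-Bandit Problem

Let $\Theta$ be a family of subsets of $[N]$, called super arms, each of size at most $m\le N$. We assume that every base arm lies in some super arm and that $2\le N\le T$. Round $t$ proceeds as follows.

1. An adversary reveals a nonempty $\Theta_t\subseteq\Theta$. It may use the reward distribution and everything that happened in earlier rounds.
2. The agent plays $A_t\in\Theta_t$.
3. A vector $X_t\in[0,1]^N$ is drawn from a fixed unknown distribution, independently of everything so far. The agent observes $X_{a,t}$ for $a\in A_t$.

The coordinates of $X_t$ may be arbitrarily dependent. Let $r$ be their mean vector and $\Sigma$ their covariance matrix, and put $\sigma_a^2=\Sigma_{aa}$. For a vector $v$, write $v(A)=\sum_{a\in A}v_a$. Let $A_t^*$ maximize $r(A)$ over $\Theta_t$, and put $\Delta_t(A)=r(A_t^*)-r(A)$. The regret is
$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\Delta_t(A_t).$$
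The instance *has gap* $\Delta\in(0,m]$ if, almost surely, every $A\in\Theta_t$ in every round satisfies $\Delta_t(A)=0$ or $\Delta_t(A)\ge\Delta$.

We measure dependence by *variance weights*. These are numbers $s_a(A)$, for $a\in A\in\Theta$, such that
$$v^\top\Sigma v\le\sum_{a\in A}s_a(A)\,v_a^2\qquad\text{for all }v\ge0\text{ supported on }A.\tag{1}$$
Unit vectors show that $s_a(A)\ge\sigma_a^2$. The following choices are valid.

- $s_a(A)=\sum_{b\in A}\max\{\Sigma_{ab},0\}$, because $2v_av_b\le v_a^2+v_b^2$.
- $s_a(A)=m\sigma_a^2$, by Cauchy–Schwarz.
- $s_a(A)=k\sigma_a^2$, if the instance is *$k$-clustered*. This means that the arms split into mutually independent clusters of size at most $k$. Apply Cauchy–Schwarz within each cluster.

The agent is given neither the gap nor the weights.

## III. Related Works

**Semi-bandits.** CombUCB1 uses a linear oracle and has regret $O(mN\ln T/\Delta)$, which is tight under arbitrary dependence [9]. The same paper gives a worst-case upper bound of order $\sqrt{mNT\ln T}$ and a lower bound of order $\sqrt{mNT}$. For a fixed feasible set, CMOSS replaces $\sqrt{\ln T}$ by a factor logarithmic in $m$ [10].

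ESCB and OLS-UCB exploit independence or a known sub-Gaussian matrix [11], [12]. For independent arms their leading term is $N\ln^2(m)\ln T/\Delta$. ESCB can be approximated efficiently when budgeted linear optimization is tractable [13].

**Unknown covariance.** The closest statistical results are ESCB-C [2] and OLS-UCB-C [3], which estimate $\Sigma$ and maximize a nonlinear index. The paper [3] also proposes COS-V, which adds a bonus and independent Gaussian noise to each estimate. It needs only a linear oracle, but it uses the variances and not the correlations. Our algorithm has the same bonus-plus-noise form.

**Randomized exploration.** The analyses of CTS in [5], [6], [8] assume independence or known sub-Gaussian parameters. The single seed of [1] comes from reinforcement learning [14]. Multiplying residuals by Gaussian weights is the classical multiplier bootstrap, which ReBoot [15] uses for exploration in ordinary bandits. We give all residuals from the same round the same weight.

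**Sleeping semi-bandits.** Stochastic rewards with adversarial availability were studied for $m=1$ in [16]. See [1] for the combinatorial case and its networking applications.

**Proof ideas taken from earlier work.** We use the unsaturated-action argument of [17] and counting arguments in the style of [9], [12], [18]. The improvement from $\ln^2m$ to $\ln m$ in such counts is due to [18]. Lemma 1 combines the conditioning idea of the transportation method [19], [20] with empirical Bernstein supermartingales [21].

## IV. Gaussian Randomization with Learned Correlations

Let $n_{a,t}=1+\sum_{\tau<t}\mathbf 1[a\in A_\tau]$. The estimate and the residual vector of arm $a$ at the start of round $t$ are
$$\hat r_{a,t}=\frac1{n_{a,t}}\sum_{\tau<t}\mathbf 1[a\in A_\tau]X_{a,\tau},\qquad \hat x_{a}=\Big(\mathbf 1[a\in A_\tau](X_{a,\tau}-\hat r_{a,t})\Big)_{\tau<t}\in\mathbb R^{t-1}.$$
Put $\lambda_t=2\ln(4N\log_2(2t))$ and $\Lambda=\lambda_T$. Thus $\Lambda=O(\ln(N\ln T))$.

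### A. Combinatorial Thompson Sampling with Residuals (CTS-R)

> **Algorithm 1 (CTS-R).** For $t=1,2,\dots$:
>
> 1. Observe $\Theta_t$.
> 2. Draw fresh independent seeds $\xi\sim\mathcal N(0,I_{t-1})$ and $\zeta$, where $\zeta$ is exponential with mean 8.
> 3. For each base arm, set
> $$w_{a,t}=\hat r_{a,t}+\frac{6\langle\xi,\hat x_a\rangle+5\sqrt{\lambda_t}\,\|\hat x_a\|_2+42(\lambda_t+\zeta)}{n_{a,t}}.$$
> 4. Play $A_t\in\arg\max_{A\in\Theta_t}\sum_{a\in A}w_{a,t}$ and record the rewards.

The history need not be stored. The vector $(\langle\xi,\hat x_a\rangle)_a$ is Gaussian with covariance $(\langle\hat x_a,\hat x_b\rangle)_{a,b}$. This matrix is determined by running sums of $1$, $X_a$, $X_b$ and $X_aX_b$ over the rounds in which $a$ and $b$ were both played. A round therefore takes $O(N^2)$ memory, $O(N^3)$ arithmetic operations and one oracle call. As for CTS-G, the oracle must accept weights of either sign.

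**Theorem 1.** *CTS-R satisfies the following bounds, with universal constants.*

*(1) Suppose the instance has gap $\Delta$, and fix any variance weights. Let $\rho_a\ge0$ be numbers such that, almost surely, $s_a(A)/\Delta_t(A)\le\rho_a$ for all $t$ and all suboptimal $A\in\Theta_t$ containing $a$. Put*
$$\ell_a=\ln\Big(e+\frac{m\sigma_a^2}{\min_{A\ni a}s_a(A)}\Big)\le\ln(e+m),$$
*with $\ell_a=1$ if $\sigma_a=0$. Then*
$$\mathcal R(T)=O\Big(\sum_{a=1}^N\rho_a\ell_a\ln T+\frac{m\Lambda\operatorname{tr}\Sigma}{\Delta}+N\ln\frac{2m^2}{\Delta}\,\ln T\Big).$$

*(2) On every instance,*
$$\mathcal R(T)=O\Big(\sqrt{mT\Lambda\operatorname{tr}\Sigma}+N\ln^2T\Big).$$

**Discussion.** With the first choice of weights in Section II, $\sum_a\rho_a$ is the covariance-dependent quantity in the bound for ESCB-C [2]. There it is multiplied by $\ln^2m$ and obtained with a nonlinear index on a fixed feasible set. The second term in part (1) grows only like $\ln\ln T$. Since $\operatorname{tr}\Sigma\le N/4$, the leading term in part (2) is within a factor $\sqrt\Lambda$ of the worst-case lower bound of [9].

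**Upper bound proof sketch.** The seeds must compensate for the estimation error of $A_t^*$. The adversary chooses $A_t^*$ after seeing the data, so the error must be controlled for all super arms. A union bound allows an error of about $\sqrt{m\ln N}$ standard deviations. An uninflated Gaussian seed covers such an error with probability exponentially small in $m$.

Lemma 1 splits the error into two parts. The first is at most a multiple of $\sqrt{\lambda_t}$ standard deviations *per arm*, and the deterministic bonus covers it. The second is at most $2\sqrt Y$ standard deviations *of the sum*, plus a range term. The same variable $Y$ serves all rounds and all super arms, and $\Pr(Y>y)\le e^{-y/2}$.

At level $y$, the seeds cover the second part with probability at least a constant times $e^{-y/4}$. The expected cost of waiting for optimism is therefore governed by the convergent series $\sum_ye^{y/4}e^{-y/2}$, up to polynomial factors in $y$. As a result, the factor $m$ caused by per-arm bonuses multiplies $\Lambda$ and not $\ln T$. Appendix B gives the proof.

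### B. Optimality at Every Level of Dependence

**Theorem 2.** *Let $1\le k\le m$ and $0<\Delta\le1/16$.*

*(1) On every $k$-clustered instance with gap $\Delta$, CTS-R has regret*
$$O\Big(\frac N\Delta\Big(k\ln\frac{em}k\,\ln T+m\ln N\Big)\Big).$$

*(2) Let $N\ge4m$ and $T\ge(N/\Delta)^8$. For every algorithm, there is a $k$-clustered instance with gap $\Delta$ and a deterministic sequence $(\Theta_t)$ on which its regret is*
$$\Omega\Big(\frac N\Delta\Big(k\ln\frac{em}k\,\ln T+m\Big)\Big).$$

**Discussion.** The lower bound allows unlimited computation and knowledge of the clusters, $\Delta$ and $T$. CTS-R uses none of these. The two bounds agree up to a constant once $k\ln(em/k)\ln T\ge m\ln N$, and up to $\ln N$ otherwise. The factor $\ln(em/k)$ does not appear in the lower bounds of [2], [9], [12] for fixed feasible sets.

**Lower bound proof sketch.** The adversary offers groups of $1,4,16,\dots$ clusters, each against a reference action. A larger group requires more observations per cluster, so earlier observations do not suffice. Each of the roughly $\ln(em/k)$ scales then costs order $kN\ln T/\Delta$. For the second term, the adversary hides the best action in an error-correcting code. Appendix C gives the proof.

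## V. Conclusion

Sharing Gaussian seeds within each past round lets a sampler learn how strongly its exploration should be correlated across arms. This gives covariance-adaptive regret, small additive terms and a near-minimax worst case, with one oracle call per round under adversarial availability.

The factor $\ln N$ between the horizon-free terms of Theorem 2 remains open. The constants in Algorithm 1 were chosen for a short proof, and we have not evaluated the algorithm experimentally.

## References

[1] Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.

[2] P. Perrault, V. Perchet, M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. COLT, 2020.

[3] J. Zhou, P. Gaillard, T. Rahier, H. Zenati, J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. NeurIPS, 2024.

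[4] A. Atamtürk, A. Gómez. Maximizing a class of utility functions over the vertices of a polytope. Operations Research, 2017.

[5] S. Wang, W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.

[6] P. Perrault, E. Boursier, V. Perchet, M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020.

[7] R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.

[8] R. Zhang, R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.

[9] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[10] Z. Ye, R. Wang, X. Liu, S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.

[11] R. Combes, M. S. Talebi, A. Proutière, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

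[12] R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.

[13] T. Cuvelier, R. Combes, E. Gourdin. Statistically efficient, polynomial-time algorithms for combinatorial semi-bandits. SIGMETRICS, 2021.

[14] Z. Xiong, R. Shen, Q. Cui, M. Fazel, S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.

[15] C.-H. Wang, Y. Yu, B. Hao, G. Cheng. Residual bootstrap exploration for bandit algorithms. arXiv preprint, 2020.

[16] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.

[17] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[18] P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022.

[19] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.

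[20] M. Talagrand. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 1996.

[21] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Annals of Statistics, 2021.

[22] C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.

## Appendix A. Notations and Facts

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. The constants $c_0,C_0,\dots,C_3$ are universal. Since $N\le T$, we have $\Lambda\lesssim\ln T$.

Let $\mathcal G_t$ contain everything up to the revelation of $\Theta_t$, before the seeds of round $t$ are drawn. We omit the index $t$ when the round is fixed. Define the noise and its vector of past values by
$$x_{a,\tau}=\mathbf 1[a\in A_\tau](X_{a,\tau}-r_a),\qquad x_a=(x_{a,\tau})_{\tau<t}.$$
Let $\Sigma_\tau$ be $\Sigma$ with the rows and columns outside $A_\tau$ set to zero. For $A\subseteq[N]$, let $u_A$ have entries $\mathbf 1[a\in A]/n_a$, and put
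$$h(A)=\sum_{a\in A}\frac1{n_a},\qquad D(A)=\Big\|\sum_{a\in A}\frac{x_a}{n_a}\Big\|_2,$$
$$\hat D(A)=\Big\|\sum_{a\in A}\frac{\hat x_a}{n_a}\Big\|_2,\qquad \bar D(A)=\Big(\sum_{\tau<t}u_A^\top\Sigma_\tau u_A\Big)^{1/2}.$$
We write $D(a)$ for $D(\{a\})$, and similarly for $\hat D$ and $\bar D$. The quantity $\bar D(A)$ is a seminorm of $u_A$, and $\bar D(a)\le\sigma_a/\sqrt{n_a}$.

The *width* of $A$ at level $z\ge1$ is
$$W_t(A;z)=\sum_{a\in A}\sigma_a\sqrt{\frac{\Lambda}{n_a}}+\sqrt z\,\bar D(A)+(\Lambda+z)h(A).$$
It is nondecreasing in $z$, and $W_t(A;z)\le zW_t(A;1)$.

**Fact 1.** We have $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, and $e^x\le1+2x$ for $0\le x\le1$. A standard Gaussian variable exceeds $x\ge0$ with probability at least $c_0e^{-x^2}$, where $c_0>0$.

**Fact 2 (Ville).** A nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

**Fact 3 (Gaussian isoperimetry [22]).** Let $\xi$ be a standard Gaussian vector and $\mathcal K$ a closed set with $\Pr(\xi\in\mathcal K)\ge\frac12$. Then $\Pr(\operatorname{dist}(\xi,\mathcal K)>x)\le e^{-x^2/2}$ for $x\ge0$.

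**Fact 4 (standard information bounds).**

- (Bretagnolle–Huber) $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$.
- (Fano) Suppose a variable is uniform on $M\ge2$ values and has mutual information $I$ with the data. Any guess based on the data is correct with probability at most $(I+\ln2)/\ln M$.
- (Gilbert–Varshamov) Some subset of $\{0,1\}^m$ of size at least $e^{m/8}$ has pairwise Hamming distances at least $m/4$.
- For $0\le\delta\le\frac14$, the KL divergence between Bernoulli$(\frac12)$ and Bernoulli$(\frac12+\delta)$ is at most $4\delta^2$ in either direction.

## Appendix B. Proofs for Theorem 1

### 1. Concentration in all directions

**Lemma 1.** *Let $F_1,\dots,F_T\in[-1,1]^K$ be adapted to a filtration $(\mathcal H_\tau)_{\tau=0}^T$. Let $\mathcal V\subset\mathbb R^K$ be countable. For $\theta\in\mathcal V$, let $\psi_\tau(\theta)$ be $\mathcal H_{\tau-1}$-measurable and satisfy*
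$$\mathbf E[e^{\langle\theta,F_\tau\rangle}\mid\mathcal H_{\tau-1}]\le e^{\psi_\tau(\theta)}.$$
*Put*
$$L_t=\ln\big(8K\log_2^2(2t)\big),\qquad V_{j,t}=\sum_{\tau\le t}F_{j,\tau}^2,\qquad b_{j,t}=3\sqrt{L_tV_{j,t}}+2L_t.$$
*For every $y\ge0$, with probability at least $1-e^{-y/2}$, all $t\le T$ and $\theta\in\mathcal V$ satisfy*
$$\sum_{\tau\le t}\big(\langle\theta,F_\tau\rangle-\psi_\tau(\theta)\big)\le\sum_{j=1}^K|\theta_j|\,b_{j,t}+y.$$

*Proof.* Let $E$ be the event that the inequality fails for some $t$ and $\theta$. Assume $\Pr(E)>0$, and let $Q=\Pr(\cdot\mid E)$. We decompose $F_\tau$ into its drift and its martingale part under $Q$.

**Step 1: the drift.** Put $M_\tau=\Pr(E\mid\mathcal H_\tau)/\Pr(E)$, which is positive $Q$-almost surely. Define
$$k_\tau=\mathbf E_Q[\ln(M_\tau/M_{\tau-1})\mid\mathcal H_{\tau-1}].$$
For bounded $\mathcal H_\tau$-measurable $f$, Jensen's inequality gives
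$$\mathbf E_Q[f\mid\mathcal H_{\tau-1}]-k_\tau\le\ln\mathbf E_Q\Big[e^f\frac{M_{\tau-1}}{M_\tau}\,\Big|\,\mathcal H_{\tau-1}\Big]\le\ln\mathbf E[e^f\mid\mathcal H_{\tau-1}].$$
Taking $f=0$ shows that $k_\tau\ge0$. Taking $f=\langle\theta,F_\tau\rangle$ shows that, $Q$-almost surely,
$$\langle\theta,\mathbf E_Q[F_\tau\mid\mathcal H_{\tau-1}]\rangle\le\psi_\tau(\theta)+k_\tau\qquad\text{for all }\theta\in\mathcal V.\tag{2}$$
The quantity $\mathbf E_Q\ln M_0$ is a relative entropy, so it is nonnegative. Hence
$$\mathbf E_Q\sum_{\tau\le T}k_\tau\le\mathbf E_Q\ln M_T=\ln\frac1{\Pr(E)}.\tag{3}$$

**Step 2: the martingale part.** Put $S_{j,t}=\sum_{\tau\le t}(F_{j,\tau}-\mathbf E_Q[F_{j,\tau}\mid\mathcal H_{\tau-1}])$. If $F\in[-1,1]$ has mean $\mu$ and $|\eta|\le\frac12$, Fact 1 gives
$$\mathbf Ee^{\eta(F-\mu)-\eta^2F^2}\le e^{-\eta\mu}(1+\eta\mu)\le1.$$
So $\exp(\eta S_{j,t}-\eta^2V_{j,t})$ is a $Q$-supermartingale.

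Apply Fact 2 with $\eta=\pm2^{-i}$ and $x=\ln(8Ki^2)$, for all $i\ge1$ and $j\le K$. The total failure probability is at most $\pi^2/24<\frac12$. So there is an event $E'$ with $Q(E')\ge\frac12$ on which
$$|S_{j,t}|\le2^{-i}V_{j,t}+2^i\ln(8Ki^2)\qquad\text{for all }i,j,t.$$
Choose the least $i\ge1$ with $2^i\ge\sqrt{V_{j,t}/L_t}$. Then $2^i\le2\max\{1,\sqrt{V_{j,t}/L_t}\}\le2t$, so $\ln(8Ki^2)\le L_t$. It follows that $|S_{j,t}|\le b_{j,t}$ on $E'$.

**Step 3: combining the parts.** On $E'$, inequality (2) gives, for all $t$ and $\theta$,
$$\sum_{\tau\le t}\big(\langle\theta,F_\tau\rangle-\psi_\tau(\theta)\big)\le\sum_j|\theta_j|b_{j,t}+\sum_{\tau\le T}k_\tau.$$
Since $Q(E)=1$, we must have $\sum_\tau k_\tau>y$ on $E'$, $Q$-almost surely. By (3) and $k_\tau\ge0$, we get $\ln(1/\Pr(E))\ge y/2$. ∎

### 2. Estimation error

**Lemma 2.** *There are $\mathcal G_t$-measurable integers $Y_t\ge1$ with $\Pr(\max_{t\le T}Y_t>y)\le e^{-y/2}$ for all integers $y\ge0$, such that the following holds. In round $t$, for $y=Y_t$, all $A\subseteq[N]$ and all $z\ge y$,*
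$$|\hat r(A)-r(A)|\le5\sqrt\lambda\sum_{a\in A}\hat D(a)+2\sqrt y\,\hat D(A)+42(\lambda+y)h(A),\tag{4}$$
$$\sqrt\lambda\sum_{a\in A}\hat D(a)+\sqrt z\,\hat D(A)\lesssim W_t(A;z).\tag{5}$$

*Proof.* **Step 1: applying Lemma 1.** Let $\mathcal H_{\tau-1}$ contain everything up to the choice of $A_\tau$. Let $F_\tau$ list all $x_{a,\tau}$ and all products $x_{a,\tau}x_{a',\tau}$, padded with zeros to $K=2N^2$ coordinates. Then $L_t=\lambda_t$.

In round $t$ we use the sums up to time $t-1$. Since $|x_{a',\tau}|\le1$, the bounds $b_{j,t-1}$ for the coordinates $a$ and $(a,a')$ are both at most
$$b_a:=3\sqrt\lambda\,\|x_a\|_2+2\lambda.$$

By Fact 1, two families of vectors $\theta$ satisfy the hypothesis of Lemma 1:

- $\theta=(v,-vv^\top)$ with $\|v\|_1\le\frac12$, and $\psi_\tau=0$;
- $\theta=(0,vv^\top)$ with $\|v\|_1\le1$, and $\psi_\tau=2v^\top\Sigma_\tau v$.

We apply the lemma to rational $v$ and extend by continuity. With probability at least $1-e^{-y/2}$, every round satisfies
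$$\sum_{\tau<t}\sum_av_ax_{a,\tau}\le\Big\|\sum_av_ax_a\Big\|_2^2+\frac32\sum_a|v_a|b_a+y\qquad(\|v\|_1\le\tfrac12),\tag{6}$$
$$\Big\|\sum_av_ax_a\Big\|_2^2\le2\sum_{\tau<t}v^\top\Sigma_\tau v+\sum_a|v_a|b_a+y\qquad(\|v\|_1\le1).\tag{7}$$
Let $Y_t$ be the least integer $y\ge1$ for which (6) and (7) hold in round $t$. This has the required tail.

From now on $y=Y_t$. We may assume that $A$ is nonempty.

**Step 2: proof of (4).** Put $e_a=\hat r_a-r_a=(\sum_{\tau<t}x_{a,\tau}-r_a)/n_a$. Use (6) with
$$v=\pm\alpha u_A,\qquad\alpha=\min\Big\{\frac1{2h(A)},\frac{\sqrt y}{D(A)}\Big\},$$
and divide by $\alpha$. We have $\alpha D(A)^2+y/\alpha\le2\sqrt yD(A)+2yh(A)$ and $r_a\le1\le y$. Therefore
$$|e(A)|\le4.5\sqrt\lambda\sum_{a\in A}D(a)+2\sqrt y\,D(A)+3(\lambda+y)h(A).\tag{8}$$

Take $A=\{a\}$ and put $q=\sqrt{(\lambda+y)/n_a}$. Since $D(a)\le n_a^{-1/2}$, we get $|e_a|\le5q+3q^2$. Also $|e_a|\le1$. Considering $q\le\frac16$ and $q>\frac16$ separately gives $|e_a|\le6q$.

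Hence $\|x_a-\hat x_a\|_2\le\sqrt{n_a}|e_a|\le6\sqrt{\lambda+y}$. By the triangle inequality,
$$|D(A)-\hat D(A)|\le6\sqrt{\lambda+y}\;h(A).\tag{9}$$
Substituting (9) into (8) proves (4), because $27+12+3=42$.

**Step 3: proof of (5).** Inequality (7) for the $a$-th unit vector gives
$$\|x_a\|_2^2\le2n_a\sigma_a^2+3\sqrt\lambda\|x_a\|_2+2\lambda+y.$$
So $\|x_a\|_2\lesssim\sigma_a\sqrt{n_a}+\sqrt{\lambda+y}$. Consequently,
$$B(A):=\sum_{a\in A}\frac{b_a}{n_a}=3\sqrt\lambda\sum_{a\in A}D(a)+2\lambda h(A)\lesssim W_t(A;z).$$
Next, (7) with $v=u_A/h(A)$ gives $D(A)^2\le2\bar D(A)^2+h(A)B(A)+yh(A)^2$. Using $y\le z$ and $2\sqrt{zh(A)B(A)}\le zh(A)+B(A)$, we get
$$\sqrt z\,D(A)\lesssim\sqrt z\,\bar D(A)+B(A)+zh(A)\lesssim W_t(A;z).$$
By (9), replacing $D$ with $\hat D$ in these two bounds adds at most a constant times $(\lambda+z)h(A)$. ∎

### 3. The seeds

**Lemma 3.** *There are integer-valued variables $Z_t\ge1$ with $\Pr(Z_t>z\mid\mathcal G_t)\le2e^{-z/8}$ for all integers $z\ge0$, such that $U_t=Y_t+Z_t$ satisfies*
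$$|w_t(A)-r(A)|\le C_0W_t(A;U_t)\qquad\text{for all }A\subseteq[N],\tag{10}$$
*where $C_0\ge1$. Moreover,*
$$\Pr\big(w_t(A_t^*)\ge r(A_t^*)\mid\mathcal G_t\big)\ge c_0e^{-Y_t/4}.\tag{11}$$

*Proof.* Condition on $\mathcal G_t$, and put $G_a(\xi)=\langle\xi,\hat x_a\rangle/n_a$. Then $G(A)$ is a linear function of $\xi$ with norm $\hat D(A)$. Define
$$\mathcal K=\{\xi:|G_a(\xi)|\le\sqrt\lambda\,\hat D(a)\text{ for all }a\}.$$
Its probability is at least $1-2Ne^{-\lambda/2}\ge\frac12$. Let $d=\operatorname{dist}(\xi,\mathcal K)$. Comparing $\xi$ with its nearest point in $\mathcal K$ gives
$$|G(A)|\le\sqrt\lambda\sum_{a\in A}\hat D(a)+d\,\hat D(A)\qquad\text{for all }A.$$
Set $Z_t=\lceil\max\{1,d^2,\zeta\}\rceil$. Its tail bound follows from Fact 3 and the law of $\zeta$. The last display, the definition of $w_t$, (4) and (5) give (10).

For (11), let $y=Y_t$ and $A=A_t^*$. By (4),
$$w_t(A)-r(A)\ge6G(A)-2\sqrt y\,\hat D(A)+42(\zeta-y)h(A).$$
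The events $\{G(A)\ge\sqrt y\,\hat D(A)/3\}$ and $\{\zeta\ge y\}$ are independent. Their probabilities are at least $c_0e^{-y/9}$ and $e^{-y/8}$, and $\frac19+\frac18<\frac14$. ∎

### 4. Summing the widths

**Lemma 4.** *Fix variance weights, $z,\kappa\ge1$, $\varepsilon\in(0,m]$ and numbers $\rho_a\ge0$. Consider any sequence of played super arms and any numbers $g_t\in[0,m]$. Suppose that whenever $g_t>0$,*
$$\varepsilon\le g_t\le\kappa W_t(A_t;z)\qquad\text{and}\qquad s_a(A_t)\le\rho_ag_t\quad(a\in A_t).$$
*Then*
$$\sum_{t\le T}g_t\lesssim\kappa^2\Big(z\sum_a\rho_a\ell_a+\frac{m\Lambda\operatorname{tr}\Sigma}\varepsilon+N(\Lambda+z)\ln\frac{2m^2}\varepsilon\Big).$$

*Proof.* It suffices to treat $\kappa=1$. The general case follows by using $g_t/\kappa$, $\varepsilon/\kappa$ and $\kappa\rho_a$, since $\ln(2m^2\kappa/\varepsilon)\le2\kappa\ln(2m^2/\varepsilon)$.

Put $\nu_a=z\rho_a^2/\sigma_a^2$, with $\nu_a=\infty$ if $\sigma_a=0$. Fix a round with $g=g_t>0$, and write $A=A_t$. Split $A$ into $A'=\{a\in A:n_a\le\nu_a\}$ and $A''=A\setminus A'$.

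Applying (1) to the vectors $u_{A''\cap A_\tau}$ and summing over $\tau<t$ gives $\bar D(A'')^2\le\sum_{a\in A''}s_a(A)/n_a$. The triangle inequality then yields $g\le P_1+P_2+P_3+P_4$, where
$$P_1=\sum_{a\in A}\sigma_a\sqrt{\frac\Lambda{n_a}},\qquad P_2=\sum_{a\in A}\frac{\Lambda+z}{n_a},$$
$$P_3=\sum_{a\in A'}\sigma_a\sqrt{\frac z{n_a}},\qquad P_4=\Big(\sum_{a\in A''}\frac{zs_a(A)}{n_a}\Big)^{1/2}.$$

Some $P_i$ is at least $g/4$. In each case we find functions $f_a\ge0$, not depending on the round, with $g\le\sum_{a\in A}f_a(n_a)$. The count $n_a$ increases whenever $a$ is played. So the rounds of that case contribute at most $\sum_a\sum_{n\ge1}f_a(n)$.

**Case 1: $P_1\ge g/4$.** Summands smaller than $g/(8m)$ total at most $g/8$. Discarding them, we may take
$$f_a(n)=8\sigma_a\sqrt{\Lambda/n}\;\mathbf 1[n\le64m^2\Lambda\sigma_a^2/\varepsilon^2].$$
Its sum is at most $128m\Lambda\sigma_a^2/\varepsilon$.

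**Case 2: $P_2\ge g/4$.** Discard small summands in the same way, and use $g\le m$. With $c=8(\Lambda+z)$, we may take
$$f_a(n)=\min\{m,c/n\}\,\mathbf 1[n\le cm/\varepsilon].$$
By comparison with an integral, its sum is at most $c(1+\ln(m^2/\varepsilon))$.

**Case 3: $P_3\ge g/4$.** Take $f_a(n)=4\sigma_a\sqrt{z/n}\,\mathbf 1[n\le\nu_a]$. Its sum is at most $8z\rho_a$.

**Case 4: $P_4\ge g/4$.** Here $g^2\le\sum_{a\in A''}16zs_a(A)/n_a$. Summands smaller than $g^2/(2m)$ total at most $g^2/2$. Every other summand has
$$n_a\le\frac{32mzs_a(A)}{g^2}\le\frac{32mz\rho_a^2}{s_a(A)}\le\nu_a':=\frac{32mz\rho_a^2}{\min_{\tilde A\ni a}s_a(\tilde A)}.$$
Dividing by $g$, we may take
$$f_a(n)=\frac{32z\rho_a}n\,\mathbf 1[\nu_a<n\le\nu_a'],$$
with $f_a=0$ if $\sigma_a\rho_a=0$. For the remaining arms, $\nu_a'/\nu_a=32m\sigma_a^2/\min_{\tilde A\ni a}s_a(\tilde A)$. So the sum is $O(z\rho_a\ell_a)$.

Adding the four cases proves the lemma. ∎

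### 5. The optimism term

Define the event $\mathcal E_t=\{\Delta_t(A_t)\le2C_0W_t(A_t;U_t)\}$, and split the regret as
$$\mathcal R(T)=\underbrace{\mathbf E\sum_t\Delta_t(A_t)\mathbf 1[\mathcal E_t^c]}_{I_1,\text{ optimism term}}+\underbrace{\mathbf E\sum_t\Delta_t(A_t)\mathbf 1[\mathcal E_t]}_{I_2,\text{ deviation term}}.$$

**Lemma 5.** *For every $\varepsilon\in(0,m]$,*
$$\mathbf E\sum_t\Delta_t(A_t)\mathbf 1[\mathcal E_t^c,\ \Delta_t(A_t)\ge\varepsilon]\lesssim H(\varepsilon):=\frac{m\Lambda\operatorname{tr}\Sigma}\varepsilon+N\Lambda\ln\frac{2m^2}\varepsilon.$$

*Proof.* **Step 1: a comparison action.** Choose an integer $C_1$ such that $2e^{-C_1y/8}\le\frac12c_0e^{-y/4}$ for all $y\ge1$. Put $C_2=C_0(1+C_1)$ and
$$\mathcal U_t=\{A\in\Theta_t:\Delta_t(A)\le C_2Y_tW_t(A;1)\}.$$
This set contains $A_t^*$. Let $\bar A_t$ minimize $W_t(\cdot\,;1)$ over it, with a fixed rule for ties. Then $\bar A_t$ is $\mathcal G_t$-measurable.

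Suppose $w_t(A_t^*)\ge r(A_t^*)$ and $Z_t\le C_1Y_t$. Since $A_t$ maximizes $w_t$, (10) gives
$$\Delta_t(A_t)\le w_t(A_t)-r(A_t)\le C_2Y_tW_t(A_t;1).$$
So $A_t\in\mathcal U_t$. By Lemma 3,
$$\Pr\big(W_t(A_t;1)\ge W_t(\bar A_t;1)\mid\mathcal G_t\big)\ge\tfrac12c_0e^{-Y_t/4}.\tag{12}$$

**Step 2: one round.** Since $w_t(A_t)\ge w_t(\bar A_t)$, (10) gives
$$\Delta_t(A_t)\le\Delta_t(\bar A_t)+C_0W_t(\bar A_t;U_t)+C_0W_t(A_t;U_t).$$
On $\mathcal E_t^c$, the last term is less than $\Delta_t(A_t)/2$. On this event, therefore,
$$\Delta_t(A_t)\le C_3U_tW_t(\bar A_t;1),\qquad C_3=2(C_2+C_0).$$

**Step 3: summation.** Let $\phi(x)=\min\{x,m\}\mathbf 1[x\ge\varepsilon]$, which is nondecreasing. Put $\kappa_{y,z}=C_3(y+z)$. Split according to the values $Y_t=y$ and $Z_t=z$, and use the conditional tail of $Z_t$. The quantity in the lemma is at most a constant times
$$\sum_{y,z\ge1}e^{-z/8}\,\mathbf E\sum_t\mathbf 1[Y_t=y]\,\phi\big(\kappa_{y,z}W_t(\bar A_t;1)\big).$$
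By (12), this is at most a constant times
$$\sum_{y,z\ge1}e^{-z/8+y/4}\,\mathbf E\sum_t\mathbf 1[Y_t=y]\,\phi\big(\kappa_{y,z}W_t(A_t;1)\big).$$

Apply Lemma 4 at level 1, with $s_a(A)=m\sigma_a^2$ and $\rho_a=m\sigma_a^2/\varepsilon$. It bounds the inner sum by $O(\kappa_{y,z}^2H(\varepsilon))$ on every sample path. The inner sum also vanishes unless $\max_tY_t\ge y$, which has probability at most $e^{-(y-1)/2}$. So the total is at most a constant times
$$H(\varepsilon)\sum_{y,z\ge1}(y+z)^2e^{-z/8-y/4}\lesssim H(\varepsilon).\qquad∎$$

### 6. Proof of the upper bounds

By Lemmas 2 and 3, $\Pr(U_t>2j)\le3e^{-j/8}$ for all integers $j\ge0$.

**Part (1).** Lemma 5 with $\varepsilon=\Delta$ gives $I_1\lesssim H(\Delta)$.

For $I_2$, let $z=2\lceil8\ln T\rceil$. Rounds with $U_t>z$ contribute at most $3m$ in expectation. For the other rounds, apply Lemma 4 with
$$g_t=\Delta_t(A_t)\mathbf 1[\mathcal E_t,\ U_t\le z],\qquad\kappa=2C_0,\qquad\varepsilon=\Delta.$$
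Adding these bounds and using $\Lambda\lesssim\ln T$ proves part (1).

**Part (2).** Let $\varepsilon=\max\{1/T,\sqrt{m\Lambda\operatorname{tr}\Sigma/T}\}$. If $\varepsilon>m$, the trivial bound $mT$ suffices. Otherwise Lemma 5 gives $I_1\le\varepsilon T+O(H(\varepsilon))$, which has the claimed order.

For $I_2$, use
$$W_t(A_t;U_t)\le(\sqrt\Lambda+U_t)\sum_{a\in A_t}\frac{\sigma_a}{\sqrt{n_{a,t}}}+(\Lambda+U_t)\sum_{a\in A_t}\frac1{n_{a,t}}.\tag{13}$$
Let $\mathcal T$ be any set of rounds, and suppose arm $a$ is played $k_a$ times in it. Then
$$\sum_{t\in\mathcal T}\sum_{a\in A_t}\frac{\sigma_a}{\sqrt{n_{a,t}}}\le2\sum_a\sigma_a\sqrt{k_a}\le2\sqrt{m|\mathcal T|\operatorname{tr}\Sigma}.$$
Write $U_t=\sum_{j\ge1}\mathbf 1[U_t\ge j]$, and apply this bound to $[T]$ and to each set $\{t:U_t\ge j\}$. By Jensen's inequality, the first term of (13) contributes at most
$$2\sqrt{mT\operatorname{tr}\Sigma}\,\Big(\sqrt\Lambda+\sum_{j\ge1}\max_t\sqrt{\Pr(U_t\ge j)}\Big)\lesssim\sqrt{mT\Lambda\operatorname{tr}\Sigma}.$$
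The second term contributes at most $(\Lambda+\mathbf E\max_tU_t)\,N\ln(eT)\lesssim N\ln^2T$. ∎

## Appendix C. Proofs for Theorem 2

### 1. Proof of the upper bound

Apply Theorem 1(1) with $s_a(A)=k\sigma_a^2$ and $\rho_a=k\sigma_a^2/\Delta$. Then $\ell_a\le\ln(e+m/k)$, which gives the first term of the claim.

The inequality $m\ln x\le x+m\ln m$, with $x=\log_2(2T)$, gives $m\Lambda\lesssim m\ln N+\ln T$. This handles the second term of Theorem 1(1).

The function $k\ln(em/k)$ is nondecreasing on $[1,m]$. Hence
$$\ln\frac{2m^2}\Delta\lesssim\frac{\ln(em)}\Delta\le\frac{k\ln(em/k)}\Delta,$$
which handles the third term. ∎

### 2. Proof of the lower bound

Let $\Theta$ consist of all sets of size at most $m$. Fix an algorithm, and let $R$ be the supremum of its regret over the instances allowed in part (2). In both constructions below, unused arms have reward zero and unused rounds offer a single super arm.

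We have $\sqrt T\ge(N/\Delta)^2\cdot\frac14\ln T$ and $k\ln(em/k)\le m\le N$. So the claim holds if $R>\sqrt T$, and we may assume $R\le\sqrt T$. We prove the two terms separately.

**The term $kN\ln(em/k)\ln T/\Delta$.**

*Construction.* Let $J=\lfloor\log_4(m/k)\rfloor$. Let $M$ be the largest multiple of $4^J$ with $kM\le N/2$. Since $k4^J\le m\le N/4$, we have $kM\ge N/4$.

Create $M$ independent clusters, each consisting of $k$ identical copies of one Bernoulli$(\frac12)$ variable. For $j=0,\dots,J$, partition the clusters into consecutive *groups* of $4^j$ clusters. These partitions are nested.

For each $j$, also create a reference super arm $B_j$. It consists of $k4^j$ new arms, each with deterministic reward $\frac12+2\Delta/(k4^j)$. The reference arms number at most $4m/3$, so at most $N$ arms are used.

Go through the levels $j=0,\dots,J$ in order. For each group $G$ of level $j$, offer $\Theta_t=\{G,B_j\}$ for $T_0=\lfloor T/N\rfloor$ consecutive rounds. There are at most $4M/3\le N$ groups, so the schedule fits in $T$ rounds. Every group has gap $2\Delta$. Call this instance $P$.

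*Alternatives.* Fix a group $G$ of level $j$. Define $P_G$ by raising the mean of each cluster in $G$ by $\delta=4\Delta/(k4^j)\le\frac14$, and by offering a single super arm after the period of $G$ ends.

Under $P_G$, the group $G$ beats $B_j$ by $2\Delta$. Every group offered earlier gains at most $\Delta$, so its gap remains at least $\Delta$. Thus $P_G$ is an allowed instance.

*Information.* Let $E$ be the event that $G$ is played more than $T_0/2$ times in its period. Then $\Delta T_0P(E)\le R$ and $\Delta T_0P_G(E^c)\le R$. By Fact 4, the divergence between the two histories up to the end of that period is at least
$$\ln\frac{\Delta T_0}{4R}\ge\ln\frac{\Delta\sqrt T}{8N}\ge\frac14\ln T.$$
By the chain rule, each observation of a cluster of $G$ contributes at most $4\delta^2$ to this divergence. So, under $P$, the expected number of such observations by the end of level $j$ is at least $k^216^j\ln T/(256\Delta^2)$.

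*Summation.* Let $p_i$ be the expected number of rounds of level $i$ in which a group is played, under $P$. Each such round observes $4^i$ clusters. Summing over the $M/4^j$ groups of level $j$ gives
$$\sum_{i\le j}4^ip_i\ge\frac{Mk^24^j\ln T}{256\Delta^2}.$$
Divide by $4^j$ and sum over $j$. Since $\sum_{j\ge i}4^{i-j}\le\frac43$,
$$\frac43\sum_ip_i\ge(J+1)\frac{Mk^2\ln T}{256\Delta^2}.$$
Therefore
$$R\ge2\Delta\sum_ip_i\gtrsim\frac{kN\ln(em/k)\ln T}{\Delta}.$$

**The term $mN/\Delta$.** For $m<32$ this follows from the previous bound. Let $m\ge32$.

Form $\lfloor N/(2m)\rfloor\ge N/(4m)$ disjoint blocks of arms, each indexed by $[m]\times\{0,1\}$. Take the code from Fact 4. Within each block, identify a codeword $c$ with the super arm $\{(i,c_i):i\in[m]\}$.

Independently for each block, draw a uniformly random codeword $c^*$. Its arms are Bernoulli$(\frac12+4\Delta/m)$, and the other arms of the block are Bernoulli$(\frac12)$. Given the codewords, all arms are independent. Every codeword other than $c^*$ has gap at least $\Delta$.

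Offer the code on each block in turn, for $T_1=\lfloor m^2/(2048\Delta^2)\rfloor\ge1$ rounds. This schedule fits in $T$ rounds.

The history before a block is independent of its $c^*$. Given that history, the mutual information between $c^*$ and the block's history is at most the average divergence from the law in which all its arms are Bernoulli$(\frac12)$. This is at most
$$T_1m\cdot4(4\Delta/m)^2\le m/32.$$
By Fano's inequality, in each round of the block the algorithm plays $c^*$ with probability at most
$$\frac{m/32+\ln2}{m/8}<\frac12.$$
The regret, averaged over the codewords, is therefore at least
$$\frac N{4m}\cdot T_1\cdot\frac\Delta2\gtrsim\frac{mN}\Delta.$$
Some fixed choice of codewords attains this average.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
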